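# Exact Learning from Limited Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many demonstrations make reinforcement learning tractable when the optimal action-value function is linear in $d$ features and nothing is assumed about the dynamics. Without demonstrations, this problem requires exponentially many simulator calls. We prove that $\tilde O(d)$ trajectories, recorded once from starting points that depend only on the features, allow a single linear program to recover the optimal action-value function to any accuracy with polynomially many simulator calls. The number of trajectories is independent of the accuracy and of the numbers of states and actions, and it is logarithmic in the horizon. If only a fraction $\alpha$ of the trajectories are optimal and the others are arbitrary, $\tilde O(d/\alpha)$ suffice. A matching lower bound holds even for learners that question the expert interactively. We also prove that, without any simulator, a fixed batch of demonstrations with well-spread features makes approximate policy iteration a contraction.

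## 1 Introduction

Kim, Farahmand, Pineau and Precup [1] identified three obstacles to Learning from Demonstration (LfD): demonstrations are scarce, they contain mistakes, and the expert is often gone when training starts. Their algorithm, Approximate Policy Iteration with Demonstration (APID), turns demonstrations into linear constraints on a value function fitted to reinforcement learning (RL) data. In their experiments, a small fixed batch goes a long way. Their theorem does not explain why. It bounds a Bellman error, and the bound does not improve when the demonstrations receive more weight.

We study the question in a setting where RL provably needs help. The only structural assumption is that the optimal action-value function $Q^*$ is linear in $d$ known features. RL alone then needs exponentially many samples [2, 3], even with a simulator [2]. In the known ways of using an expert, the amount of expert data grows as the target error $\varepsilon$ shrinks. The following table shows the dependence on $d$ and $\varepsilon$.

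| Method | Expert | Expert data |
|---|---|---|
| Behaviour cloning [4] | fixed batch | $\tilde O(d/\varepsilon)$ trajectories |
| Constraint sampling [5] | fixed batch | $\tilde O(d/\varepsilon)$ state-action pairs |
| DELPHI [6], deterministic dynamics only for linear $Q^*$ | interactive | $O(d\log(1/\varepsilon))$ labels |
| This paper | fixed batch, chosen starts | $\tilde O(d)$ trajectories, the same for all $\varepsilon$ |

Our main contribution is to remove the three obstacles together. A fixed batch containing about one good trajectory per feature, mixed with any number of bad ones, determines $Q^*$ *exactly* through a linear program (Theorem 1). Greater accuracy costs more simulator calls and no further demonstrations. The learner is never told which trajectories are good.

We then vary the access model. An expert who stays and answers adaptive questions saves at most logarithmic factors in the worst case (Theorem 2). If no simulator is available, a version of APID converges geometrically to $Q^*$ from a larger batch, whose size is again independent of $\varepsilon$ (Theorem 3).

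## 2 Proposed Algorithm

Consider a discounted MDP with a measurable state space $\mathcal X$, a finite action set $\mathcal A$, transition kernel $P$, rewards in $[0,1]$ with mean $r$, and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$, and let $z=(x,a)$ denote a state-action pair. The function $Q^*$ is the fixed point of the Bellman optimality operator

$$(TQ)(z)=r(z)+\gamma\,\mathbb E_{X'\sim P(\cdot|z)}\Big[\max_{a}Q(X',a)\Big],$$

and $V^*(x)=\max_aQ^*(x,a)$. We are given features $\phi(z)\in\mathbb R^d$ and write $Q_\theta=\langle\phi,\theta\rangle$.

The algorithm uses three datasets:

- $\mathcal D_0$ is a list of pairs drawn from a *start distribution* $\rho$. It requires no expert.
- $\mathcal D_E$ is the list of all $M$ pairs that occur in the demonstrations.
- $\mathcal D_{RL}$ holds, for each $z\in\mathcal D_E$, $N$ fresh independent simulator samples $(R_j,X_j')$ of the reward and next state at $z$.

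For $z\in\mathcal D_E$, define the empirical operator

$$(\hat TQ)(z)=\frac1N\sum_{j=1}^N\Big[R_j+\gamma\max_aQ(X'_j,a)\Big].$$

APID asks that each demonstrated action be the best one. Such a constraint is false when the expert errs. We use a demonstration only to decide *where to enforce the Bellman inequality*, which $Q^*$ satisfies everywhere:

$$\hat\theta\leftarrow\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \sum_{z\in\mathcal D_0}Q_\theta(z)\qquad\text{s.t.}\quad Q_\theta(z)\ge(\hat TQ_\theta)(z)-\xi\quad\text{for all }z\in\mathcal D_E. \tag{1}$$

The slack $\xi\ge0$ absorbs sampling and approximation errors. A bad demonstration merely adds valid constraints. With one auxiliary variable for each maximum, (1) is a linear program with $O(MN|\mathcal A|)$ constraints. The output is the greedy policy of $Q_{\hat\theta}$.

Program (1) is the action-value form of the approximate linear program [7], with constraints sampled as proposed by de Farias and Van Roy [5]. Our contribution is the proof that it becomes exact after an essentially minimal number of demonstrations.

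## 3 Theoretical Analysis

**Assumption A1 (Function Approximation)** For a known $\zeta\ge0$, there is a $\theta^*$ with $\|Q_{\theta^*}-Q^*\|_\infty\le\zeta$. The expert is a stationary policy $\pi_E$, possibly randomized, with $\mathbb E_{a\sim\pi_E(x)}Q^*(x,a)\ge V^*(x)-\zeta$ for all $x$.

**Assumption A2 (Start Distribution)** The matrix $\Sigma=\mathbb E_\rho[\phi\phi^\top]$ is invertible, and the *leverage* $\kappa=\sup_z\phi(z)^\top\Sigma^{-1}\phi(z)$ is finite.

An *expert trajectory* is a sequence $Z_0,\dots,Z_{\tau-1}$ that starts at $Z_0\sim\rho$ and then follows $\pi_E$. Its length is independent of the pairs and satisfies $\mathbb P(\tau>t)=\gamma^t$, so $\mathbb E\tau=H$. Let $\nu_z=(1-\gamma)\sum_t\gamma^t\,\mathbb P(Z_t\in\cdot\mid Z_0=z)$ be the expert's occupancy measure from $z$, and let $\nu_\rho$ be its average over $z\sim\rho$. For $0<\delta<1$, set

$$m_0=\big\lceil 320\,\kappa\,\ln(10\kappa H)\,\ln(12d/\delta)\big\rceil.$$

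**Assumption A3 (Sampling)** $\mathcal D_0$ consists of at least $m_0$ independent draws from $\rho$. The list $\mathcal D_E$ includes one of the following samples, drawn independently of $\mathcal D_0$:

- **(T)** the pairs of $m_0$ independent expert trajectories; or
- **(S)** at least $Hm_0$ independent draws from $\nu_\rho$.

Its other entries are arbitrary. An adversary may choose them after seeing $\mathcal D_0$ and this sample.

The main case of A1 is $\zeta=0$. We do not require that the value functions of other policies be linear, or that the linear class be closed under a Bellman operator.

Assumption A2 places no restriction on the MDP if we may choose where demonstrations start. By the Kiefer–Wolfowitz theorem [8], every compact feature set spanning $\mathbb R^d$ admits a distribution $\rho$ with $\kappa=d$, supported on at most $d(d+1)/2$ pairs. This distribution depends only on the features. Its use in RL is due to [9].

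**Theorem 1.** *Let Assumptions A1–A3 hold, and put $\Gamma=400\,\kappa H\sqrt{\ln(10\kappa H)}$ and $\Lambda=\ln(4M/\delta)$. There is an event of probability at least $1-\delta/2$, determined by $\mathcal D_0$ and $\mathcal D_E$ alone, on which the following hold.*

*(i) If $\zeta=0$, then $\theta^*$ is the unique solution of (1) with $\hat T$ replaced by $T$ and $\xi=0$.*

*(ii) Take any $N\ge36\Gamma^2\Lambda$ and $\xi=H\sqrt{\Lambda/N}+2\zeta$. With probability at least $1-\delta/2$ over $\mathcal D_{RL}$, program (1) has a solution, and every solution satisfies*

$$\|Q_{\hat\theta}-Q^*\|_\infty\le11\,\Gamma\Big(H\sqrt{\Lambda/N}+\zeta\Big).$$

All proofs are in the supplementary material. We discuss three aspects of the result.

**Few demonstrations.** Take $\zeta=0$ and $\kappa=d$. Then $O(d\log(dH)\log(d/\delta))$ trajectories suffice for every accuracy. The greedy policy loses at most $2H\|Q_{\hat\theta}-Q^*\|_\infty$ [10]. It is therefore $\varepsilon$-optimal *at every state* once $N=\tilde O(d^2H^6/\varepsilon^2)$. If the demonstrations record only states, we can put every action at those states into $\mathcal D_E$, and the same number of trajectories suffices.

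**Inaccurate demonstrations.** Suppose each trajectory comes from the expert independently with probability $\alpha$, and is arbitrary otherwise. By the Chernoff bound, $\lceil 2m_0/\alpha\rceil$ trajectories satisfy (T), except with probability $e^{-m_0/4}$. This holds for every $\alpha>0$, so the good trajectories may be a small minority.

No trajectory needs to be correct from beginning to end. Suppose a demonstrator's pairs are drawn independently from a distribution $\nu\ge\alpha\nu_\rho$. Writing $\nu=\alpha\nu_\rho+(1-\alpha)\nu'$ shows that $O(Hm_0/\alpha)$ pairs satisfy (S) with high probability. In both cases the learner reaches the optimal value, however poor the demonstrator's own value is.

**Why about $d$ trajectories suffice.** Consider the error vectors $\theta-\theta^*$ in the unit ball that the objective and the constraints have not excluded. They lie in a convex body that shrinks as constraints arrive. We follow a suitable centre of this body along an expert trajectory, updating it after every step.

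At the start of the trajectory, the centre underestimates the value by about $w/\kappa$ on average, where $w$ is the Gaussian width of the body. A fixed function that satisfies the Bellman inequalities along the expert's paths cannot underestimate the value. The centre must therefore move by about $w/\kappa$. Its total movement is bounded by the loss of width, up to a logarithmic factor. Each trajectory thus removes about a $1/\kappa$ fraction of the width, whatever its length.

## 4 Other Forms of Access

We first give the learner an expert who stays during training. We then take away the simulator.

### 4.1 An Interactive Expert

The learner may now make the following requests in any adaptive order:

- at most $n$ simulator calls, at arbitrary pairs;
- at most $m$ requests for an optimal trajectory, started from a pair of its choice;
- at most $q$ requests for a single label, which is either an optimal action at a chosen state or one draw from $\nu_z$ for a chosen $z$.

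Each expert request is answered correctly with probability $\alpha$, independently. Otherwise it receives a fixed uninformative answer. The learner finally outputs a policy $\hat\pi$.

**Theorem 2.** *There are universal constants $c,C>0$ such that the following holds. Let $\gamma\in[1/2,1)$, $\alpha\in(0,1]$, $n\ge1$ and $d\ge C\ln(nH)$. For every learner with*

$$m+\frac qH\le\frac{c\,d}{\alpha\ln(nH)},$$

*there is a finite MDP with values in $[0,1]$, whose $Q^*$ is exactly linear in $d$ known features, such that $\mathbb E\|V^*-V^{\hat\pi}\|_\infty\ge1/800$.*

With polynomially many simulator calls, $\tilde\Omega(d/\alpha)$ trajectories or $\tilde\Omega(dH/\alpha)$ labels are therefore necessary, even for constant accuracy. Both sample sizes in Theorem 1 are optimal up to logarithms, although its demonstrations are collected in advance.

The dependence on $\kappa$ is also necessary. In the MDP of Theorem 2, start from the Kiefer–Wolfowitz distribution with probability $d/\kappa$, and from the absorbing state otherwise. This start distribution has leverage $\kappa$. It has the effect of replacing $\alpha$ by $\alpha d/\kappa$, so $\tilde\Omega(\kappa/\alpha)$ trajectories are needed.

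### 4.2 A System without a Simulator

Now suppose that the expert and the learner can only run episodes from the system's initial state distribution $\mu$. Let $\zeta=0$. Write $\pi_\theta$ for the greedy policy of $Q_\theta$, with ties broken in a fixed order, and suppose $\pi_E=\pi_{\theta^*}$. Let $\rho^\pi$ be the occupancy measure of a policy $\pi$ from $\mu$. In this subsection, $\kappa$ is the leverage of $\rho^{\pi_E}$, assumed finite. It measures how well the expert's own features are spread.

We record $m$ independent expert episodes from $\mu$, with geometric lengths as before. They define APID's constraints with zero margin and no slack:

$$\mathcal C=\{\theta:\ Q_\theta(x,a)\ge Q_\theta(x,a')\ \text{ for all }(x,a)\in\mathcal D_E\text{ and }a'\in\mathcal A\}.$$

Start from any $\theta_0$ in the relative interior of $\mathcal C$. Given $\pi_k=\pi_{\theta_k}$, choose $\theta_{k+1}$ in the relative interior such that

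$$\|Q_{\theta_{k+1}}-Q^{\pi_k}\|^2_{L_2(\rho^{\pi_k})}\le\min_{\theta\in\mathcal C}\|Q_\theta-Q^{\pi_k}\|^2_{L_2(\rho^{\pi_k})}+\xi^2. \tag{2}$$

This is a constrained least-squares regression on the returns of the current policy, solved to excess risk $\xi^2$. The function $Q^{\pi_k}$ need not be linear.

**Theorem 3.** *There is a universal constant $C$ such that the following holds. If*

$$m\ge C\kappa H\ln(10\kappa H)\,\big[d\ln(10\kappa H|\mathcal A|)+\ln(1/\delta)\big],$$

*then with probability at least $1-\delta$ over the demonstrations, for every $\xi$, every sequence satisfying (2), and every $k$,*

$$\|Q_{\theta_{k+1}}-Q^*\|_\infty\le\tfrac12\|Q_{\theta_k}-Q^*\|_\infty+\sqrt{2\kappa}\,\xi.$$

One batch thus halves the error at every iteration, down to a level set by the amount of trial-and-error data. The leverage condition does not make the problem easy by itself. Without demonstrations, $e^{\Omega(d)}$ episodes can be necessary even when $\kappa=O(dH)$, as shown at the end of Supplement B.

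## 5 Discussion

The closest analysis is that of de Farias and Van Roy [5], who sample constraints from the optimal policy's occupancy measure. Their argument, like the scenario approach to convex programming [11], controls the probability of violating a new constraint. This leads to sample sizes proportional to $1/\varepsilon$, without any leverage condition. Constraint sets that do not depend on $\varepsilon$ appear in [12, 13]. Those results require every feature vector to lie in the conic or convex hull of a core set, and no small core set need exist. Exact recovery by a linear program with an anchoring objective is familiar from phase retrieval [14, 15].

DELPHI [6] showed that a few expert queries can overcome the lower bounds for linear value functions. It uses an interactive deterministic expert, who need not be optimal, and only one-step resets. It requires a linear state-value function, or deterministic dynamics when the action-value function is linear. Theorem 2 shows that its horizon-free label count cannot extend to linear $Q^*$ with stochastic dynamics and arbitrarily large action sets.

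Recent value-based imitation methods cover general function classes, with expert data polynomial in $1/\varepsilon$ [16]. Resets make $Q^*$-realizable RL tractable without an expert if one distribution covers all policies [17], which we do not assume. Margin constraints [18] and resets to demonstrated states [19] are both used in deep RL.

Our proofs borrow two ideas. Bounding the movement of the Steiner point by the loss of width is due to Bubeck, Klartag, Lee, Li and Sellke [20], in their work on chasing nested convex bodies. We weight that point according to the start of the trajectory and couple its movement to the Bellman recursion. Our lower bound adapts the nearly orthogonal constructions of [2, 3], adding randomly offered actions so that most labels are uninformative.

Several limitations remain. We have not optimized the number of simulator calls or the factor multiplying $\zeta$, and we report no experiments. Computing a start distribution with small leverage requires access to the feature set. The lower bound uses more actions than the learner has simulator calls. Errors at every step can make $\alpha$ exponentially small in systems where mistakes cannot be undone (see also [21]). Finally, Theorem 3 uses accurate demonstrations and about $dH$ times as many as Theorem 1. We do not know whether that factor is necessary.

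---

# Supplementary Material: Proofs

## A Proof of Theorem 1

Program (1) is invariant under invertible linear changes of the features. Replacing $\phi$ by $(\kappa\Sigma)^{-1/2}\phi$, we may assume that

$$\mathbb E_\rho[\phi\phi^\top]=I/\kappa,\qquad\|\phi(z)\|\le1\ \text{ for all }z. \tag{3}$$

Taking traces gives $d\le\kappa$. Put

$$L=4\sqrt{\ln(10\kappa H)},\qquad\eta=\frac1\Gamma=\frac1{100\,\kappa HL}.$$

Let $\phi_E(x)=\mathbb E_{a\sim\pi_E(x)}\phi(x,a)$, and define

$$g(z)=\phi(z)-\gamma\,\mathbb E_{X'\sim P(\cdot|z)}\phi_E(X'),\qquad b=\frac1{|\mathcal D_0|}\sum_{z\in\mathcal D_0}\phi(z).$$

Then $\|g(z)\|\le2$, and telescoping gives

$$\phi(z)=H\,\mathbb E_{Z\sim\nu_z}\,g(Z). \tag{4}$$

For a finite set $S$ of pairs, let

$$K(S)=\{e\in\mathbb R^d:\ \|e\|\le1,\ \langle b,e\rangle\le0,\ \langle g(z),e\rangle\ge-\eta\ \text{ for all }z\in S\}.$$

Each such set $K$ is convex and compact, and contains $0$. Its support function $h_K(v)=\max_{e\in K}\langle v,e\rangle$ is $1$-Lipschitz and lies in $[0,\|v\|]$. It is differentiable almost everywhere, with

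$$\nabla h_K(v)\in K,\qquad\langle v,\nabla h_K(v)\rangle=h_K(v). \tag{5}$$

Let $G$ be a standard Gaussian vector in $\mathbb R^d$. The *Gaussian width* of $K$ is $w(K)=\mathbb E_Gh_K(G)\le\sqrt d$.

Set $y=\kappa(b-\mathbb E_\rho\phi)$ and $\beta=\mathbb E_{z\sim\rho}\big(|\langle\phi(z),y\rangle|-\tfrac12\big)_+$. For each pair $z$, define a weight and a *weighted Steiner point* by

$$\psi_z(G)=\operatorname{clip}_{[0,2]}\Big(1+\langle\phi(z),y\rangle-\frac{\langle\phi(z),G\rangle}{2L}\Big),\qquad s_z(K)=\mathbb E_G\big[\psi_z(G)\,\nabla h_K(G)\big].$$

We begin with two auxiliary results.

**Lemma 4** (Weighted Steiner Points). *Suppose $\beta\le\eta$. Let $S\subseteq S'$, $K=K(S)$ and $K'=K(S')$. Then:*

*(a) $\langle g(z'),s_z(K)\rangle\ge-2\eta$ for all $z$ and all $z'\in S$.*

*(b) $\|s_z(K)-s_z(K')\|\le3L\,\big(w(K)-w(K')\big)+\eta$ for all $z$.*

*(c) $\mathbb E_{z\sim\rho}\langle\phi(z),s_z(K)\rangle\le-\dfrac{w(K)}{2\kappa L}+2\eta$.*

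*Proof.* Part (a) follows from $\nabla h_K\in K$ and $0\le\psi_z\le2$.

For the other parts we need a tail estimate. If $\|v\|\le1$, then $\mathbb P(|\langle v,G\rangle|>t)\le e^{-t^2/2}$. Hence

$$\mathbb E\big(|\langle v,G\rangle|-L\big)_+^2\le\int_0^\infty2t\,e^{-(L+t)^2/2}\,dt\le2e^{-L^2/2}. \tag{6}$$

Since $e^{-L^2/4}=(10\kappa H)^{-4}$, $d\le\kappa$ and $L\le13\kappa H$, we also have

$$3\sqrt d\,e^{-L^2/4}\le\eta. \tag{7}$$

For (b), let $f=h_K-h_{K'}$. Since $K'\subseteq K$, we have $0\le f(G)\le\|G\|$. Moreover, $\mathbb Ef(G)=w(K)-w(K')$. Fix a unit vector $v$. Both $f$ and $\psi_z$ are Lipschitz, so Gaussian integration by parts gives

$$\langle v,s_z(K)-s_z(K')\rangle=\mathbb E[\psi_z\,\partial_vf]=\mathbb E\big[f\cdot\big(\psi_z\langle v,G\rangle-\partial_v\psi_z\big)\big].$$

We have $|\partial_v\psi_z|\le1/(2L)\le L$ and $|\psi_z\langle v,G\rangle|\le2L+2(|\langle v,G\rangle|-L)_+$. By Cauchy–Schwarz and (6), the right-hand side is at most

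$$3L\,\mathbb Ef+2\sqrt d\cdot\sqrt2\,e^{-L^2/4}.$$

Apply (7) and take the supremum over $v$.

For (c), let $\tilde\psi_z$ be the weight before clipping. By (3),

$$\mathbb E_{z\sim\rho}\big[\tilde\psi_z(G)\,\phi(z)\big]=\mathbb E_\rho\phi+\frac y\kappa-\frac G{2\kappa L}=b-\frac G{2\kappa L}.$$

Together with (5), this gives

$$\mathbb E_{z\sim\rho}\mathbb E_G\big[\tilde\psi_z\,\langle\phi(z),\nabla h_K\rangle\big]=\mathbb E_G\langle b,\nabla h_K\rangle-\frac{w(K)}{2\kappa L}\le-\frac{w(K)}{2\kappa L}.$$

It remains to account for the clipping. We have $|\langle\phi(z),\nabla h_K\rangle|\le1$ and

$$|\psi_z-\tilde\psi_z|\le\Big(|\langle\phi(z),y\rangle|-\frac12\Big)_++\frac{(|\langle\phi(z),G\rangle|-L)_+}{2L}.$$

The first term has mean $\beta\le\eta$. The second has mean at most $\eta$, by (6) and (7). $\square$

**Lemma 5** (Every Error Violates a Constraint). *With probability at least $1-\delta/2$, every $e\in\mathbb R^d$ with $\langle b,e\rangle\le0$ satisfies*

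$$\min_{z\in\mathcal D_E}\langle g(z),e\rangle\le-\eta\|e\|.$$

*Proof.* By homogeneity, it suffices to show that $K(\mathcal D_E)$ contains no unit vector. A set containing $0$ and a unit vector has width at least $1/\sqrt{2\pi}>1/3$. We show that the sample in A3 already brings the width below $1/3$. The other entries of $\mathcal D_E$ can only shrink the set.

*Step 1: the objective.* Fix $\|u\|\le1$. Then $\langle u,y\rangle$ is an average of at least $m_0$ independent centred variables. By (3), each has variance at most $\kappa$ and absolute value at most $2\kappa$. Bernstein's inequality gives

$$\mathbb P\big(|\langle u,y\rangle|>\tfrac12\big)\le2e^{-3m_0/(32\kappa)}.$$

Thus $\mathbb E\beta\le4\kappa e^{-3m_0/(32\kappa)}$. Both logarithms in the definition of $m_0$ exceed $2$, so their product exceeds their sum. Markov's inequality yields

$$\mathbb P(\beta>\eta)\le400\kappa^2HL\,(10\kappa H)^{-30}(\delta/12)^{30}\le\delta/4.$$

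From now on, condition on $\mathcal D_0$ and assume $\beta\le\eta$.

*Step 2: one more trajectory.* Condition on the previous trajectories. Let $K_0$ be the current set, and suppose that $w:=w(K_0)\ge1/3$. Extend the next expert trajectory to an infinite chain $Z_0,Z_1,\dots$, independent of its length $\tau$. Define

$$K_{t+1}=K_t\cap\{e:\langle g(Z_t),e\rangle\ge-\eta\},\qquad s_t=s_{Z_0}(K_t),\qquad\Delta_t=w(K_t)-w(K_{t+1}).$$

The point $s_{t+1}$ is determined by $Z_0,\dots,Z_t$. So Lemma 4(a) and the Markov property give

$$\langle\phi(Z_t),s_{t+1}\rangle\ge\gamma\,\mathbb E\big[\langle\phi(Z_{t+1}),s_{t+1}\rangle\,\big|\,Z_0,\dots,Z_t\big]-2\eta.$$

Lemma 4(b) gives $\langle\phi(Z_t),s_t\rangle\ge\langle\phi(Z_t),s_{t+1}\rangle-3L\Delta_t-\eta$. With $Y_t=\mathbb E\langle\phi(Z_t),s_t\rangle$, we obtain

$$Y_t\ge\gamma Y_{t+1}-3L\,\mathbb E\Delta_t-3\eta.$$

Since $|Y_t|\le2$, we may iterate indefinitely. Using $\mathbb P(\tau>t)=\gamma^t$,

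$$Y_0\ge-3L\sum_{t\ge0}\gamma^t\,\mathbb E\Delta_t-3\eta H=-3L\,\mathbb E\big[w-w(K_\tau)\big]-3\eta H.$$

On the other hand, $Y_0\le-w/(2\kappa L)+2\eta$ by Lemma 4(c). Therefore

$$3L\,\mathbb E\big[w-w(K_\tau)\big]\ge\frac w{2\kappa L}-5\eta H=\frac{w/2-1/20}{\kappa L}\ge\frac{7w}{20\kappa L}.$$

In particular,

$$\mathbb E\,w(K_\tau)\le\Big(1-\frac1{20\kappa L^2}\Big)w. \tag{8}$$

*Step 3: one more pair.* In case (S), let $K$ be the current set, with $w:=w(K)\ge1/3$. Generate the next pair by drawing $Z_0\sim\rho$ and then $Z\sim\nu_{Z_0}$. Let $K'$ be the set after adding the constraint at $Z$. By (4), Lemma 4(a,b) and $\|g\|\le2$,

$$\mathbb E\langle\phi(Z_0),s_{Z_0}(K)\rangle=H\,\mathbb E\langle g(Z),s_{Z_0}(K)\rangle\ge-6HL\,\mathbb E[w-w(K')]-4\eta H.$$

Lemma 4(c) now gives $6HL\,\mathbb E[w-w(K')]\ge(w/2-0.06)/(\kappa L)\ge0.32\,w/(\kappa L)$. Hence

$$\mathbb E\,w(K')\le\Big(1-\frac1{20\kappa HL^2}\Big)w. \tag{9}$$

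*Step 4: conclusion.* Widths never increase. So (8) and (9) also bound the conditional expectation of $w\,\mathbb 1\{w\ge1/3\}$ after each addition, whatever the current width. Apply (8) $m_0$ times, or (9) at least $Hm_0$ times. By Markov's inequality, the final width is at least $1/3$ with probability at most

$$3\sqrt d\,\exp\Big(-\frac{m_0}{20\kappa L^2}\Big)\le\frac\delta4.$$

Adding the failure probability from Step 1 completes the proof. $\square$

*Proof of Theorem 1.* Work on the event of Lemma 5, and put $\epsilon_N=H\sqrt{\Lambda/N}$. For each $z\in\mathcal D_E$, each of the following inequalities fails with probability at most $e^{-\Lambda}$:

$$|(\hat TQ^*)(z)-Q^*(z)|\le\epsilon_N,\qquad\Big\|\frac1N\sum_j\phi_E(X_j')-\mathbb E\,\phi_E(X_1')\Big\|\le\frac{1+\sqrt{2\Lambda}}{\sqrt N}\le\frac\eta2. \tag{10}$$

The first is Hoeffding's inequality for variables in $[0,H]$. The second is McDiarmid's inequality, since the norm has mean at most $1/\sqrt N$ and differences at most $2/N$. Thus (10) holds for all $z\in\mathcal D_E$ with probability at least $1-\delta/2$.

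The vector $\theta^*$ is then feasible, because

$$Q_{\theta^*}(z)\ge(\hat TQ^*)(z)-\epsilon_N-\zeta\ge(\hat TQ_{\theta^*})(z)-\epsilon_N-2\zeta.$$

Let $\theta$ be any feasible vector whose objective is at most that of $\theta^*$. Then $e=\theta-\theta^*$ satisfies $\langle b,e\rangle\le0$. By A1, at every state,

$$\max_aQ_\theta(x,a)\ge\langle\phi_E(x),\theta\rangle\ge V^*(x)-2\zeta+\langle\phi_E(x),e\rangle.$$

Combining this with feasibility and (10), for every $z\in\mathcal D_E$,

$$Q^*(z)+\zeta+\langle\phi(z),e\rangle\ \ge\ Q_\theta(z)\ \ge\ Q^*(z)-\epsilon_N-2\zeta+\gamma\big\langle\mathbb E\,\phi_E(X_1'),e\big\rangle-\frac\eta2\|e\|-\xi.$$

That is, $\langle g(z),e\rangle\ge-2\epsilon_N-5\zeta-\eta\|e\|/2$. By Lemma 5, the left-hand side is at most $-\eta\|e\|$ for some $z\in\mathcal D_E$. Hence

$$\|e\|\le\Gamma(4\epsilon_N+10\zeta).$$

These vectors $\theta$ form a nonempty compact set, so (1) has a solution. Every solution satisfies $\|Q_{\hat\theta}-Q^*\|_\infty\le\|e\|+\zeta$, which proves (ii). For (i), the same calculation applies with no sampling errors and $\zeta=0$, and gives $e=0$. $\square$

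## B Proof of Theorem 2

**One copy of the MDP.** Let $B=\lfloor H\rfloor$ and $\lambda=1/(B(1-\gamma)+\gamma)$. Then

$$\frac14\le\gamma\lambda\le1,\qquad\lambda=\frac1B+\Big(1-\frac1B\Big)\gamma\lambda. \tag{11}$$

Take an index set $I$, partitioned into blocks $I_1,\dots,I_B$ of size $2400n$ each. By Hoeffding's inequality and a union bound over random sign vectors, there are unit vectors $(u_i)_{i\in I}$ in dimension $O(\ln|I|)$ with $|\langle u_i,u_j\rangle|\le1/48$ for $i\ne j$. Set

$$v_i=(\sqrt2,\sqrt{48}\,u_i)/\sqrt{50}\in\mathbb R^{d_0},\qquad f(i,j)=\langle v_i,v_j\rangle.$$

Then $d_0=O(\ln(nH))$, $f(i,i)=1$, and $f(i,j)\in[1/50,3/50]$ for $i\ne j$.

The states are pairs $(i,\ell)\in I\times[B]$, together with an absorbing state $\bot$ that has zero reward and zero features. At $(i,\ell)$, the agent may *pass*, or *try* an index $j\in I_\ell$. Trying $j=i$ counts as passing. The features are

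$$\phi((i,\ell),\text{pass})=\gamma\lambda\,v_i,\qquad\phi((i,\ell),\text{try }j)=f(i,j)\,v_j.$$

The dynamics depend on a secret index $i^*$. In the table, $\ell'$ is a fresh uniform element of $[B]$.

| Action at $(i,\ell)$ | Reward | Next state |
|---|---|---|
| pass, $i\ne i^*$ | $0$ | $(i,\ell')$ |
| pass, $i=i^*$ | $\gamma\lambda$ | $\bot$ |
| try $j\ne i^*$ | $0$ | $(j,\ell')$ with probability $f(i,j)/(\gamma\lambda)\le0.24$, otherwise $\bot$ |
| try $i^*$ | $f(i,i^*)$ | $\bot$ |

We check that $Q^*=Q_{\theta^*}$ for $\theta^*=v_{i^*}$. Consider a state with $i\ne i^*$. Under $Q_{\theta^*}$:

- passing has value $\gamma\lambda f(i,i^*)\ge1/200$;
- a wrong try has value at most $9/2500<1/200$;
- trying $i^*$, when it is offered, has value $f(i,i^*)$.

By (11), the maximum over actions, averaged over $\ell$, is $\lambda f(i,i^*)$. Substituting this average in each row of the table gives $TQ_{\theta^*}=Q_{\theta^*}$. An optimal policy therefore tries $i^*$ when it is offered and passes otherwise. All optimal values outside $\bot$ lie in $[1/200,1]$.

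**Many copies.** Take $J=\lfloor d/d_0\rfloor\ge1$ copies on orthogonal coordinates, with independent uniform secrets. To make the features span $\mathbb R^d$, add zero-reward terminal states whose features span the orthogonal complement of the existing ones. None of the features depends on the secrets.

**What the learner can discover.** Tell the learner which expert answers are genuine. To each simulator call or genuine answer, associate a *test set* of indices in the relevant copy:

- A simulator call tests the current index and the index tried, so at most two indices.
- An action label at $(i,\ell)$ tests $I_\ell$.
- A draw from $\nu_z$ tests the indices in $z$ and one uniformly random block.
- A trajectory tests all of $I$.

If the secret is outside the test set, the law of the answer does not otherwise depend on it. For a draw from $\nu_z$, this holds because the optimal policy survives each step after the first with probability $1-1/B$, whichever block contains the secret. The draw is thus $z$, $\bot$, or a labelled state with a uniform block, with probabilities that do not depend on the secret.

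Reveal a secret whenever it lies in a test set. Given the history, each unrevealed secret is uniform on the untested indices of its copy. Call a copy *exposed* once its secret is revealed or at least half of its indices have been tested.

Let $U$ be the total size of all test sets. A test of size $u$ in an unexposed copy reveals the secret with probability at most $2u/|I|$. At most $2U/|I|$ copies have half their indices tested. Using $B\ge H/2$, the expected number of exposed copies is therefore at most

$$\frac{4\,\mathbb EU}{|I|}\le\frac{8n}{|I|}+\frac{8\alpha q}B+4\alpha m\le\frac18+16\alpha\Big(m+\frac qH\Big).$$

If $m+q/H\le J/(64\alpha)$, this is at most $J/2$.

**The loss.** Fix one starting state in each copy, and consider a copy that is unexposed at the end. Run $\hat\pi$ in the version of this copy with no secret, where only the first and third rows of the table apply. Each try continues with probability at most $0.24$. The run therefore involves at most $1+1/0.76<3$ indices in expectation.

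The true run can be coupled with this one until the secret is involved. It earns nothing before then, and at most $1$ in total. The secret is uniform on more than $|I|/2$ indices, so the conditional expected value of $\hat\pi$ is at most $6/|I|\le1/400$. The optimal value is at least $1/200$.

The expected loss, averaged over copies, is thus at least $1/800$. Some fixed choice of secrets attains this bound. Since $J=\Omega(d/\ln(nH))$, the theorem follows. $\square$

**The claim after Theorem 3.** Use one copy with $B=1$, $d_0=d-1$ and $|I|=e^{\Omega(d)}$. Start at a fixed index $i$, and choose the secret uniformly among the others. Add a coordinate $e_0$ on which $\theta^*$ equals $1$.

Replace the reward for trying $i^*$ from an index $j$ by a transition. With probability $2f(j,i^*)/\gamma$, it leads to one of $2d_0$ new terminal states, chosen uniformly. These have features $(e_0\pm e_l)/2$ and rewards $(1\pm v_{i^*,l})/2$, for $l\le d_0$.

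The new states have mean value $1/2$, so $Q^*$ remains linear. The optimal policy gives them occupancy at least $1/(25H)$, and their second-moment matrix is at least $I/(4d_0)$. Hence $\kappa\le100\,dH$. An episodic learner observes the secret-free dynamics until it tries $i^*$, and under those dynamics each episode involves fewer than three indices in expectation. It therefore needs $\Omega(|I|)=e^{\Omega(d)}$ episodes to reach a small constant expected loss.

## C Proof of Theorem 3

Normalize as in (3), with $\rho=\rho^{\pi_E}$. For a parameter $\theta$, run $\pi_\theta$ and $\pi_E$ together from $\mu$ until the first time $\sigma\in\{0,1,\dots,\infty\}$ at which they choose different actions. Then $p(\theta)=\mathbb E\gamma^\sigma$ is the probability that $\pi_\theta$ disagrees with a fresh demonstration. Set

$$p_0=\frac1{100\,\kappa H\ln(10\kappa H)}.$$

*Step 1: with probability at least $1-\delta$, $p(\theta)\le p_0$ throughout the relative interior of $\mathcal C$.*

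Take $\theta$ in the relative interior. A linear form that is nonnegative on $\mathcal C$ and vanishes at $\theta$ vanishes on all of $\mathcal C$, including at $\theta^*$. So any action tied with a demonstrated action under $\theta$ is also tied with it under $\theta^*$. The two policies break ties in the same order, and therefore $\pi_\theta$ reproduces every demonstration.

Truncate demonstrations after $t_0=\lceil H\ln(2/p_0)\rceil$ steps. This changes disagreement probabilities by at most $\gamma^{t_0}\le p_0/2$. On $2m$ truncated demonstrations, the disagreements of $\pi_\theta$ are determined by the signs of at most $2mt_0|\mathcal A|^2$ linear forms in $\theta$. They thus form at most $\Pi=(4mt_0|\mathcal A|^2+1)^d$ patterns.

We use the double-sampling bound [22]. If a class of events induces at most $\Pi$ patterns on any $2m$ points and $m\ge8/u$, then the probability that some event of measure greater than $u$ contains none of $m$ independent samples is at most $2\Pi\,2^{-um/2}$. With $u=p_0/2$ and $d\le\kappa$, this is at most $\delta$ for the stated $m$.

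*Step 2: disagreements are both rare and cheap.*

Write $\rho_k=\rho^{\pi_k}$, $D_k=Q^*-Q^{\pi_k}\ge0$ and $E_k=\|Q_{\theta_k}-Q^*\|_\infty$. Along an episode of $\pi_k$, let $c_t=V^*(X_t)-Q^*(X_t,A_t)$. Then $c_t=0$ for $t<\sigma$. Also $c_t\le2E_k$ for all $t$, because $\pi_k$ is greedy for $Q_{\theta_k}$.

Since $D_k(Z_t)=\mathbb E[\sum_{s>t}\gamma^{s-t}c_s\mid Z_t]$, we have

$$\mathbb E_{\rho_k}D_k=(1-\gamma)\sum_{s\ge1}s\gamma^s\,\mathbb Ec_s\le2E_k\,\mathbb E\big[\gamma^\sigma(\sigma+H)\big].$$

Now $\sigma\le H\ln(1/\gamma^\sigma)$, and $x\mapsto x\ln(e/x)$ is concave and increasing on $[0,1]$. Jensen's inequality and $\ln(e/p_0)\le3\ln(10\kappa H)$ give

$$\mathbb E_{\rho_k}D_k\le2HE_k\,p_0\ln(e/p_0)\le\frac{E_k}{4\kappa}. \tag{12}$$

*Step 3: regression.*

The measures $\rho_k$ and $\rho^{\pi_E}$ share all but $\mathbb E\gamma^\sigma\le p_0$ of their mass. Therefore

$$\Sigma_k:=\mathbb E_{\rho_k}[\phi\phi^\top]\succeq(1/\kappa-p_0)I\succeq I/(2\kappa).$$

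The unconstrained least-squares solution is $\tilde\theta=\theta^*-\Sigma_k^{-1}\mathbb E_{\rho_k}[\phi D_k]$. Hence

$$\|\tilde\theta-\theta^*\|_{\Sigma_k}\le\sqrt{2\kappa}\;\mathbb E_{\rho_k}D_k.$$

The constrained solution $\bar\theta$ is the projection of $\tilde\theta$ onto $\mathcal C$ in the norm $\|\cdot\|_{\Sigma_k}$. Since $\theta^*\in\mathcal C$, this projection does not increase the distance to $\theta^*$. By (2) and the first-order optimality of $\bar\theta$, we also have $\|\theta_{k+1}-\bar\theta\|_{\Sigma_k}\le\xi$. Combining these facts with (12),

$$E_{k+1}\le\|\theta_{k+1}-\theta^*\|\le\sqrt{2\kappa}\,\Big(\sqrt{2\kappa}\;\mathbb E_{\rho_k}D_k+\xi\Big)\le\frac{E_k}2+\sqrt{2\kappa}\,\xi.\qquad\square$$
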